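# Nearly Matching Exact Lanczos and Full GMRES with Logarithmically Many Stored Vectors, for Matrices with Separated, Well-Conditioned Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized matrix-free algorithm that works with the Krylov space $\mathcal K_k(A,g)$ in finite precision without storing a basis. The matrix need not be symmetric. We assume that $\|A\|,\|g\|\le1$, that the eigenvalues are $\varepsilon$ apart and have condition numbers at most $1/\varepsilon$, and that $g$ has a component of size at least $\varepsilon$ along each eigenvector. Let $n$ be the order of $A$, let $L=\log(n/\varepsilon)$, and fix $\gamma\in(0,1]$. The algorithm uses $O(L^5)$-bit arithmetic, $k^{1+\gamma}L^{O(1)}$ products with $A$ and its adjoint, and $nL^{O(1)}+(kL)^{O(1)}$ bits of storage. For the trust-region subproblem it attains, to within $\varepsilon$, the value given by $k$ exact Lanczos steps. For linear systems with $\|A^{-1}\|\le1/\varepsilon$ it attains the residual of $k$ exact steps of full GMRES, up to a factor $1+\gamma$ and a term $\varepsilon$.

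**AMS classification:** Primary 65F10; Secondary 65F15, 65G50, 90C20

**Key words and phrases:** Trust region, Lanczos method, GMRES, limited storage, finite precision, sketching.

## 1 Introduction

The trust-region subproblem is

$$\min\ \psi(x)=\tfrac12x^TAx+g^Tx\quad\text{subject to}\quad\|x\|\le\Delta, \tag{1}$$

with $A$ real symmetric of order $n$. In large applications $A$ is available only through matrix-vector products. A method is then judged by the number of products it needs and the number of vectors it keeps.

The natural benchmark for products is the Lanczos method of Gould, Lucidi, Roma and Toint [10], which minimizes over
$$\mathcal K_k=\operatorname{span}\{g,Ag,\dots,A^{k-1}g\}.$$
Rojas, Santos and Sorensen [21] keep the storage fixed by applying a restarted eigensolver to a family of bordered matrices. They prove that the outer iteration converges superlinearly, and they compare the number of products with that of conjugate gradients experimentally. Their work raises a basic question. Can a method that keeps few vectors achieve what $k$ exact Krylov steps achieve, with about $k$ products?

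For symmetric matrices in exact arithmetic, two passes of the three-term recurrence suffice. Rounding changes the picture. Greenbaum's theory [11] then guarantees only the performance of polynomials that are small on intervals around the eigenvalues. Musco, Musco and Sidford [15] show that, with logarithmic precision and condition number $\kappa$, such polynomials can require degree $\Omega(\kappa^{1/5})$ when $O(\log^2\kappa)$ exact steps suffice. Full or selective reorthogonalization [18] is the usual remedy, and it stores up to $k$ vectors. For general nonsymmetric matrices there is no optimal short recurrence even in exact arithmetic [9], and GMRES [23] stores the entire basis.

Several recent methods reduce this cost. Sketched GMRES [16] can use a cheaply generated basis, such as a Newton basis [1], provided that the basis stays well conditioned. Randomized preconditioners remove the largest eigenvalues [8], and can do so without storing a basis [2]. Casulli, Kressner and Shao [5] compress the Lanczos basis for symmetric eigenproblems. Liu, Nguyen and Yang [13] solve integer systems in linear space by modular arithmetic, at the cost of about $n^2$ products. We know of no published method that matches the exact Krylov space for general eigenvalue distributions with nearly $k$ products, polylogarithmic precision and polylogarithmically many vectors.

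In this work we give such a method, assuming separated, well-conditioned eigenvalues and a starting vector with no tiny eigencomponent. These parameters enter only through their logarithms, and a small random perturbation enforces them for every instance of (1). The algorithm represents the whole Krylov space, so the same construction serves (1), indefinite systems and nonsymmetric systems.

As in selective orthogonalization, we suppress the few eigencomponents in which rounding errors grow. However, we keep only short sketches of those eigenvectors. We run the recurrence ahead until an unwanted component becomes visible in a sketch, return to a checkpoint, and cancel the component while it is still tiny. The sketches of the eigenvectors are learned from block Krylov spaces of increasing depth and decreasing width, each computed with the help of the previous ones. This is a complexity result: the logarithmic factors are large, and we make no claim of practical efficiency.

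Section 2 states the results. Section 3 characterizes the eigenvalues that cause instability. We describe the algorithm in Section 4 and analyze it in Section 5. Section 6 treats (1) and linear systems, and Section 7 concludes.

## 2 Structure of the Problem

Let $A\in\mathbb C^{n\times n}$ have spectrum $\Sigma$ and spectral projectors $\Pi_\lambda$. All norms are Euclidean.

**Definition 2.1** Let $0<\varepsilon\le1/2$. The pair $(A,g)$ is *$\varepsilon$-regular* if $\|A\|,\|g\|\le1$, the $n$ eigenvalues are pairwise at least $\varepsilon$ apart, and $\|\Pi_\lambda\|\le1/\varepsilon$ and $\|\Pi_\lambda g\|\ge\varepsilon$ for every $\lambda\in\Sigma$.

We put $L=\log(n/\varepsilon)$ and fix $\gamma\in(0,1]$. Constants in the cost bounds may depend on $\gamma$.

We compute in floating-point arithmetic with unit roundoff $u$. A *product* returns $Av$ or $A^*v$ with an error of norm at most $u\|v\|$. The error may depend arbitrarily on the vectors submitted so far, but not otherwise on our random choices. In particular, products need not be repeatable.

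**Theorem 2.1** *Let $(A,g)$ be $\varepsilon$-regular and $k\le n$. There is a randomized algorithm with the following costs:*

- *arithmetic with $O(L^5)$ bits, and $k^{1+\gamma}L^{O(1)}$ products;*
- *storage for $O(L)$ vectors and $O(L)$ sparse matrices with $O(nL)$ entries each, and $nk^{1+\gamma}L^{O(1)}$ operations on them;*
- *computations on $k^2L^{O(1)}$ further bits of data, with time and workspace $(kL)^{O(1)}$.*

*With probability at least $1-1/n$, there is a matrix $W$ with $kL^{O(1)}$ columns, which is never formed, such that the following hold for a known $R=e^{O(L^5)}$ with $R\ge100/\varepsilon$.*

*(i) $\|W\|\le R$, and every $x\in\mathcal K_k$ equals $Wc$ for some $c$ with $\|c\|\le R\|x\|$.*

*(ii) The algorithm returns $Sg$, $SW$ and $SAW$ to within $R^{-10}$. Here $S$ has $kL^{O(1)}$ rows and preserves norms on the range of $[g,W,AW]$ up to factors $1\pm\gamma/3$.*

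*(iii) Given any $c$, it can afterwards compute $Wc$ to within $R^{-10}\|c\|$, within the same cost bounds.*

*(iv) If $A$ is real symmetric and $g$ is real, then $W$ can be taken real, and the algorithm also returns $W^TW$, $W^TAW$ and $W^Tg$ to within $R^{-10}$.*

**Theorem 2.2** *Under the hypotheses of Theorem 2.1, with the same costs and probability, we can do the following.*

*(i) If $A$ is real symmetric, $g$ is real and $0<\Delta\le1$, compute a real $x$ with $\|x\|\le\Delta$ and*
$$\psi(x)\le\min\{\psi(x'):x'\in\mathcal K_k\cap\mathbb R^n,\ \|x'\|\le\Delta\}+\varepsilon .$$

*(ii) If $\|A^{-1}\|\le1/\varepsilon$, compute $x$ with*
$$\|Ax+g\|\le(1+\gamma)\min_{x'\in\mathcal K_k}\|Ax'+g\|+\varepsilon .$$

In both theorems $\mathcal K_k$ is the exact Krylov space of the given data. The proofs use three known results.

**Sketches** (Cohen [6]). For given $q$ and $\delta$ there is a random matrix $S$ with $O(q\log(q/\delta))$ rows and $n$ unit columns, each with $O(\log(q/\delta))$ nonzero entries, that has the following property. On any fixed subspace of dimension $q$, with probability at least $1-\delta$, it preserves all norms up to factors $1\pm\gamma/3$. We then say that $S$ *embeds* the subspace. Complex subspaces are handled by taking real and imaginary parts.

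**Balancing** (Beck and Fiala [3]). Real vectors of $\ell_1$-norm at most $1$ can be given signs so that their sum has $\ell_\infty$-norm at most $2$. For rational vectors this takes polynomial time.

**Decisions in fixed dimension** (Renegar [20]). A first-order sentence in a bounded number of real variables can be decided in time polynomial in the number, degrees and bit lengths of its polynomials. By bisection we can therefore locate a point of a bounded set defined by such a formula, to any polynomial number of bits.

We write $X\lesssim Y$ if $X\le e^{O(L^5)}Y$ with an absolute constant. The symbol $O^*(Y)$ denotes a quantity of norm $\lesssim Y$. We may assume that $\varepsilon$ is a small power of two. Fix a power of two $\Lambda\ge4$ with $\Lambda^\gamma\ge3$, and set
$$a=\lceil a_0L^5\rceil,\qquad b=10\Lambda a,\qquad B=13\Lambda b,\qquad u=e^{-3B}.$$
The absolute constant $a_0$ is chosen last. The constants hidden in $\lesssim$ do not depend on it, so every quantity $O^*(e^{-a})$ below is less than $e^{-a/2}$. Thresholds such as $e^{-a}$ are understood to be rounded to machine numbers.

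Let $N$ be the least power of $\Lambda$ with $N\ge2kb$, and put
$$\eta=\varepsilon/(16N),\qquad h=\eta/(32N).$$
If $n=O(N\log^2N)$, we can read $A$ with $n$ products and take $W=S=I$. Hence we assume that $n$ exceeds a large multiple of $N\log^2N$.

Finally, write $\Pi_\lambda=x_\lambda y_\lambda^*$ with $1/3\le\|x_\lambda\|\le3$. Passing between a vector $v$ and its *components* $y_\lambda^*v$ changes norms by a factor of at most $e^{O(L)}$.

## 3 Characterization of the Unstable Eigenvalues

In this section $z$ ranges over the disc $|z|\le3$. We first order the roots of a polynomial so that its partial products grow at a steady rate everywhere. The proof combines balancing with the multipole expansion of Greengard and Rokhlin [12].

**Lemma 3.1** *Let $t\le N$ be a power of two. Consider $t$ points $\zeta_s$ in $|z|\le3$ with mutual distances at least $\sigma\in[h,1]$, and put $\varphi(z,\zeta)=\log\max\{|z-\zeta|,\sigma/2\}$. The points can be ordered so that, for every interval $I$ of indices and every $z$,*
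$$\sum_{s\in I}\varphi(z,\zeta_s)=\frac{|I|}{t}\sum_{s}\varphi(z,\zeta_s)+O(L^4).$$
*For rational points the order can be found in polynomial time.*

**Proof.** Subdivide $[-4,4)^2$ dyadically until the half-diagonals lie in $[\sigma/2,\sigma)$. There are $O(L)$ generations. For a square $Q$ with center $c$ and side $\ell$, and for $0\le p\le\log_2t$, consider the real and imaginary parts of
$$1_Q(\zeta)\big((\zeta-c)/\ell\big)^p .$$
Collect all these numbers in a vector $f(\zeta)$. Since $|\zeta-c|\le\ell/\sqrt2$ on $Q$, we have $\|f(\zeta)\|_1=O(L)$.

Call $Q$ *far* from $z$ if $|z-c|\ge\sqrt2\,\ell$. Each generation has $O(1)$ squares that are not far. Hence there are $O(L)$ maximal far squares, and they cover all but $O(1)$ of the points. On a far square,
$$\varphi(z,\zeta)=\log|z-c|-\operatorname{Re}\sum_{p\ge1}\frac1p\Big(\frac{\ell}{z-c}\Big)^p\Big(\frac{\zeta-c}{\ell}\Big)^p,$$
and the terms with $p>\log_2t$ contribute at most $1/t$. Therefore, for real weights with $|\alpha_s|\le1$,
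$$\Big|\sum_s\alpha_s\varphi(z,\zeta_s)\Big|\le O(L^2)\Big\|\sum_s\alpha_sf(\zeta_s)\Big\|_\infty+O(L). \tag{2}$$

Pair the points and balance the differences of their vectors $f$. This splits the points into equal halves whose sums of $f$ differ by $O(L)$ in the maximum norm. List one half before the other, and recurse.

The deviation of a block from its proportional share of $\sum_sf(\zeta_s)$ is half the deviation of its parent plus $O(L)$. It is therefore $O(L)$. An interval is a union of $O(L)$ blocks, so (2) gives the result. □

The next lemma provides a stable recurrence for any set that we know.

**Lemma 3.2** *Let $E$ be a nonempty compact subset of the closed unit disc, and let $t\le N$ be a power of two. There are distinct nodes $z_0,\dots,z_{t-1}\in h(\mathbb Z+i\mathbb Z)$ within $2\eta$ of $E$, and $\kappa>0$ with $|\log\kappa|=O(L)$, that have the properties below. Extend the nodes periodically and put*
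$$p_I(z)=\prod_{s\in I}\frac{z-z_s}{\kappa},\qquad p_s=p_{[0,s)},\qquad \rho(z)=\frac1t\sum_{s<t}\log\frac{\max\{|z-z_s|,h/2\}}{\kappa}.$$

*(i) For every interval $I$, $|p_I(z)|\lesssim e^{|I|\rho(z)}$. The reverse inequality holds if $z$ is at least $h/2$ from the nodes.*

*(ii) $t\rho\le O(1)$ on $E$ and at the nodes.*

*(iii) If $q=\sum_{s<t}c_sp_s$, then $\|c\|\lesssim\max_s|q(z_s)|\lesssim\|c\|$.*

*If $E$ is defined by a formula of size $(kL)^{O(1)}$ in boundedly many variables, the nodes can be computed in time $(kL)^{O(1)}$.*

**Proof.** Let $E^+$ be the closed $\eta$-neighborhood of $E$. It is a union of discs of radius $\eta$. A polynomial of degree at most $t$ that is bounded by $M$ on $E^+$ is therefore bounded by $(1+2/t)^tM\le e^2M$ within $2\eta/t$ of $E^+$. By Cauchy's estimate, its derivative is at most $e^2tM/\eta$ within $\eta/t$ of $E^+$.

Start with any $t$ grid points in $E^+$, and let $\ell_s$ be their Lagrange polynomials. Suppose that $M=\max_{E^+}|\ell_s|>4$ for some $s$. Replace $z_s$ by a grid point within $h$ of a point of $E^+$ at which $|\ell_s|\ge3M/4$. At the new node $|\ell_s|\ge M/2>2$, so the modulus of the Vandermonde determinant at least doubles. This modulus lies between $h^{t^2}$ and $5^{t^2}$. After $O(t^2L)$ exchanges, each a search in fixed dimension, we have $|\ell_s|\le4$ on $E^+$ for all $s$.

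Order the nodes by Lemma 3.1 with $\sigma=h$. This gives (i). Put $\omega=\prod_{s<t}(z-z_s)$ and $\beta=\min_s|\omega'(z_s)|$, and choose $\kappa$ with $\beta/2\le\kappa^t\le2\beta$.

We have $|\omega|\le20\beta$ on $E^+$, and hence $|\omega|=O(\beta)$ within $2h$ of $E^+$. Let $z$ be within $h$ of $E^+$. If $z$ is at least $h/2$ from all nodes, then $\kappa^te^{t\rho(z)}=|\omega(z)|$. If $|z-z_s|<h/2$, the maximum principle for $\omega(z)/(z-z_s)$ bounds $\kappa^te^{t\rho(z)}$ by the maximum of $|\omega|$ on the circle of radius $h/2$ about $z_s$. This proves (ii), and with it the second inequality in (iii).

At every node $t\rho\ge-O(L)$, by the definition of $\beta$. Newton's formula gives
$$c_s=\sum_{r\le s}\frac{\kappa^sq(z_r)}{\prod_{r'\le s,\ r'\ne r}(z_r-z_{r'})}.$$
By Lemma 3.1 each denominator has modulus $\gtrsim\kappa^s$. This completes (iii). □

We now identify the set that the algorithm has to find. Let $F\subset\Sigma$ be a set of Fekete points, that is, $N$ eigenvalues that maximize the modulus of their Vandermonde determinant. Put
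$$\omega_F(z)=\prod_{\lambda\in F}(z-\lambda),\qquad \beta_F=\min_{\lambda\in F}|\omega_F'(\lambda)|,$$
$$U(z)=\sum_{\lambda\in F}\log\max\{|z-\lambda|,\varepsilon/2\}-\log\beta_F,\qquad G=\frac{\max\{U,0\}}{N}.$$
The function $G$ measures how fast polynomials that are bounded on $\Sigma$ can grow. Eigenvalues at which $G$ is large are the unstable ones. Neither $F$ nor $G$ is computed.

**Lemma 3.3** *(i) We have $G=O(L)$. The function $NG$ has Lipschitz constant $2N/\varepsilon$, and $NG\le1$ on $\Sigma\setminus F$.*

*(ii) If $\deg Q<N$, then $|Q(z)|\le(2N/\varepsilon)e^{NG(z)}\max_\Sigma|Q|$.*

*(iii) Let $d$ divide $N$, and put $w=e^{dG}$. The set $F$ splits into classes of $d$ points such that the Lagrange polynomial $\ell_\lambda$ of $\lambda$ within its class satisfies*
$$|\ell_\lambda(z)|\le e^{O(L^4)}w(z)/w(\lambda).$$

*(iv) If $G(z_*)>0$ and $\operatorname{dist}(z_*,F)\ge\eta$, there is a polynomial $P$ of degree $d$ with $P(z_*)=1$ and $|P(z)|\lesssim w(z)/w(z_*)$.*

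**Proof.** By maximality, the Lagrange polynomials of $F$ are bounded by $1$ on $\Sigma$. Hence $|\omega_F|\le2\beta_F$ there. Together with $\beta_F\ge\varepsilon^{N-1}$ and the definition of $U$, this gives (i). Each Lagrange polynomial of $F$ is bounded by $(2/\varepsilon)e^{U}$, which gives (ii).

Order $F$ by Lemma 3.1 with $\sigma=\varepsilon$, and take consecutive blocks as the classes. Then
$$\log|\ell_\lambda(z)|\le\frac dN\big(U(z)-U(\lambda)\big)+O(L^4).$$
Since $U\ge\log(\varepsilon/2)$ on $F$, (iii) follows. For (iv), take the polynomial that vanishes on one class and normalize it at $z_*$. At most one of its roots is closer than $\varepsilon/2$ to $z_*$, so the same estimate applies. □

Many short random Krylov sequences can interpolate on all of $F$. Peng and Vempala [19] studied the conditioning of random block Krylov matrices. We need a weighted estimate, which we obtain from a net argument of the kind used in [22].

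**Lemma 3.4** *Let $r=6\log_2N+16$, $K\ge2N$ and $\nu\ge1/K$. Let $M_1,\dots,M_r$ be independent $N\times N$ matrices $M_j=M_j'+\nu\operatorname{diag}(\zeta_j)$, where $\zeta_j$ is standard complex Gaussian and independent of $M_j'$. Except with probability $1/K$, either some $\|M_j\|$ exceeds $K$, or every unit vector $x$ satisfies*
$$\max_j\|x^*M_j\|>K^{-6(\log_2N+2)}.$$

**Proof.** Suppose that all $\|M_j\|\le K$ and that $x$ violates the inequality. Put $\tau_l=K^{-6(l+1)}$, and let $n_l$ count the entries of $x$ of modulus at least $\tau_l$. Since $n_0\ge1$, there is $l\le\log_2N$ with $n_{l+1}\le2n_l$. Write $p=n_l$.

Set the entries below $\tau_{l+1}$ to zero and round the others to $\tau_{l+1}(\mathbb Z+i\mathbb Z)$. The resulting vector $x'$ has at most $2p$ nonzero entries, of which at least $p$ have modulus at least $\tau_l/2$. It satisfies $\|x'^*M_j\|\le K^2\tau_{l+1}$ for every $j$.

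For fixed $x'$, condition on the matrices $M_j'$. Each of the $p$ corresponding entries of $x'^*M_j$ is this small with probability at most $(2K^3\tau_{l+1}/\tau_l)^2\le K^{-4}$, and these events are independent. Thus the probability for $x'$ is at most $K^{-4pr}$.

For given $l$ and $p$ there are at most $(9N/\tau_{l+1}^2)^{2p}\le K^{p(24l+56)}$ vectors $x'$. The product of the two bounds is at most $K^{-8p}$. Summing over $l$ and $p$ completes the proof. □

**Lemma 3.5** *Let $d,w$ be as in Lemma 3.3, and let $m=rN/d$. Let $\chi_1,\dots,\chi_m\in\mathbb C^F$ be independent circular Gaussian vectors with covariances between $e^{-O(L)}I$ and $e^{O(L)}I$. With probability $1-O(n^{-3})$, the following holds for all $\tilde\chi$ with $|\tilde\chi_{i\lambda}-\chi_{i\lambda}|\le e^{-a/2}$. Whenever $|\tau_\lambda|\le w(\lambda)$ on $F$, there are polynomials $q_i$ of degree less than $d$ with*
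$$\sum_{i=1}^mq_i(\lambda)\tilde\chi_{i\lambda}=\tau_\lambda\quad(\lambda\in F),\qquad |q_i(z)|\lesssim w(z).$$

**Proof.** Divide the indices $i$ into $r$ groups, each having one index for each class. Let $i(j,\lambda)$ be the index in group $j$ for the class of $\lambda$, and define
$$(M_j)_{\lambda'\lambda}=\frac{w(\lambda)}{w(\lambda')}\,\ell_\lambda(\lambda')\,\chi_{i(j,\lambda),\lambda'}.$$
Write $\chi_i=\chi_i'+\nu\zeta_i$ with independent summands, where $\zeta_i$ is standard and $\nu=e^{-O(L)}$.

A Lagrange polynomial vanishes at the other points of its class. Hence $\zeta_{i(j,\lambda),\lambda}$ occurs only in the entry $(\lambda,\lambda)$ of $M_j$, with coefficient $\nu$. Lemma 3.4 applies with $K=e^{O(L^4)}$, and $\|M_j\|\le K$ holds for all $j$ with probability $1-O(n^{-3})$.

It follows that $[M_1,\dots,M_r]$ has a right inverse of norm $\lesssim1$. For large $a_0$ this remains true when $\chi$ is replaced by $\tilde\chi$. With that replacement, solve $\sum_jM_j\alpha_j=(\tau_\lambda/w(\lambda))_\lambda$. For the index $i$ of a given group $j$ and class, take $q_i=\sum\alpha_{j\lambda}w(\lambda)\ell_\lambda$, summed over that class. □

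## 4 The Algorithm

There are $J=\log_\Lambda N$ learning stages and one final stage. At the start we draw independent sketches
$$S_1,\ S_1',\ \dots,\ S_{J+1},\ S_{J+1}',$$
each for dimension $O(N\log^2N)$ and failure probability $n^{-5}$. Stage $j$ uses $S_j$ to generate vectors and then $S_j'$ to examine them. Images under later sketches are recorded, but they influence no decision or product before their turn. Thus each sketch is independent of the subspaces that it must embed.

We call an eigenvalue $\lambda$ *known* if we hold, to within $e^{-b}$, an approximation $\tilde\lambda$ of it and the images of $x_\lambda$ and $y_\lambda$ under $g^*$ and under the sketches of all remaining stages.

The algorithm maintains a set $\Gamma$ of known eigenvalues and a compact subset $E$ of the closed unit disc. After stage $j$ they will satisfy

$$\Sigma\setminus\Gamma\subset E,\qquad\operatorname{dist}(E,\Gamma)\ge\varepsilon/8,\qquad\Lambda^jG\le7b\ \text{ on }E,\qquad|\Gamma|\le j(r+1)N. \tag{3}$$

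In particular, $E$ is nonempty. For $j=0$ we take $\Gamma=\emptyset$ and let $E$ be the closed unit disc.

### 4.1 Safeguarding the Recurrence

Consider a stage with sketch $S=S_j$ and depth $t$, a power of $\Lambda$. Take the nodes of Lemma 3.2 for $E$. By (3) they are at least $h$ away from $\Gamma$.

Let $X$ and $Y$ have columns $x_\lambda$ and $y_\lambda$, $\lambda\in\Gamma$. Using the recorded approximations of $SX$ and $SY$, define the factored matrices
$$H=(SX)^\dagger S,\qquad C=S^*\big((SY)^\dagger\big)^* .$$
If $S$ embeds the ranges of $X$ and $Y$, then

$$\|H\|,\|C\|\le e^{O(L)},\qquad HX=I+O^*(e^{-b}),\qquad Y^*C=I+O^*(e^{-b}). \tag{4}$$

We use $H$ to observe the known components and $C$ to change them.

For $\lambda\in\Gamma$, compute $\tilde\rho$ within $1/t$ of $\rho(\lambda)$. Call $\lambda$ *fast* if $t\tilde\rho\ge a$, and define its *level* as the least $l$ with $\Lambda^l\tilde\rho\ge a$. Since $\rho\le O(L)$, all levels are positive. Every other eigenvalue, known or not, is *slow*.

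Given forcing vectors $f_s$, the following procedure advances a state $v$ from time $s$ to time $s+\Lambda^l$.

> **Procedure** $\mathrm{Advance}_l(s,v)$
>
> If $l=0$, return $(A-z_sI)(v+f_s)/\kappa$. Otherwise:
>
> 1. Starting from a copy of $v$, call $\mathrm{Advance}_{l-1}$ $2\Lambda$ times in succession. Let $v^+$ be the result.
> 2. Put $c(\lambda)=-(Hv^+)_\lambda\big/p_{[s,s+2\Lambda^l)}(\tilde\lambda)$ for $\lambda$ of level $l$, and $c(\lambda)=0$ otherwise.
> 3. Starting from $v+Cc$ at time $s$, call $\mathrm{Advance}_{l-1}$ $\Lambda$ times in succession. Return the result.

A *sweep* is one call of $\mathrm{Advance}_{\log_\Lambda t}$ at time $0$. It uses $(3\Lambda)^{\log_\Lambda t}\le t^{1+\gamma}$ products and $O(\log t)$ vectors. The steps that lie outside every Step 1 form its *accepted path*. We denote by $c_s$ the sum of the corrections $c$ made at time $s$ on that path.

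### 4.2 Removing the Corrections

The corrections perturb the recurrence, but they are short vectors and can be stored. We remove them by iterative refinement.

A *run* with inputs $(v,v')$ consists of $\lceil4B/a\rceil$ sweeps. The first starts from $v$, and its only forcing is $f_t=-v'$. Each later sweep starts from $0$, with forcing $f_s=-Cc_s$ for $0<s<t$, where the $c_s$ come from the preceding sweep.

For $1\le s\le t$, let $v_s$ be the sum over all sweeps of the accepted states at time $s$, taken before correction. Let $v_0$ be $v$ plus the sum of all the vectors $Cc_0$. The vectors $v_s$ are not kept. We accumulate their images under $g^*$ and the sketches, together with $v_t$ and, when required, one prescribed combination $\sum_s\alpha_sv_s$.

A run fixes the slow components at time $0$ and the fast components at time $t$. Treating an unstable recurrence as a boundary value problem in this way is a classical device; see Olver [17].

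### 4.3 Learning the Unstable Eigenvalues

In stage $j\le J$ put $t=\Lambda^j$, $d=t/2$, $m=rN/d$ and $\mu=e^{-6\Lambda b}$. For $i=0,\dots,m$, make a run with inputs $(S_j^*\zeta_i,C\xi_i)$, where $\zeta_i$ and $\xi_i$ are independent standard complex Gaussian vectors.

We shall see that run $i$ closely follows $p_s(A)\bar v_i$ for some vector $\bar v_i$. Let $V$ have columns $p_s(A)\bar v_i$ for $i\le m$ and $s<d$. The records and the identity $zp_s=\kappa p_{s+1}+z_sp_s$ give approximations
$$Z\approx S_j'V,\qquad Z'\approx S_j'AV,\qquad Z_0\approx S_j'\bar v_0 .$$
Do the same for $A^*$, with conjugate nodes and with the roles of $x_\lambda$ and $y_\lambda$ exchanged.

Call a point $z$ of the closed unit disc *converged* if some $c$ satisfies

$$\|Zc\|=1,\qquad\|(Z'-zZ)c\|^2+\mu^2\|c\|^2\le e^{-4b}, \tag{5}$$

and the corresponding condition holds for $A^*$ at $\bar z$. Call $z$ *unresolved* if

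$$\min_c\ \|Z_0-(Z'-zZ)c\|^2+\mu^2\|c\|^2\ge e^{-2a}. \tag{6}$$

Condition (5) says that a Hermitian matrix is not positive definite, and (6) is an inequality for a Schur complement. Both are sign conditions on polynomials in $\operatorname{Re}z$ and $\operatorname{Im}z$. These polynomials can be computed in time $(kL)^{O(1)}$.

### 4.4 The Complete Method

> **Algorithm 4.1**
>
> 1. Draw the sketches. Set $\Gamma=\emptyset$ and $E=\{|z|\le1\}$.
> 2. For $j=1,\dots,J$:
>    - **2.1** Compute the nodes, $H$ and $C$, and make the runs of §4.3.
>    - **2.2** While some converged point is at least $\varepsilon/2$ from every $\tilde\lambda$, locate one to within $e^{-2b}$. Add the nearby eigenvalue to $\Gamma$, computing its data as in the proof of Lemma 5.3.
>    - **2.3** Let $E$ be the set of unresolved points that are at least $\varepsilon/4$ from every $\tilde\lambda$.
> 3. Compute the nodes, $H$ and $C$ for $t=N$ and $S_{J+1}$. Make a run with inputs $(0,g)$, and call its last vector $g_1$. Then make a run with inputs $(g-g_1,0)$.

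## 5 Convergence Analysis

### 5.1 The Runs Are Stable

In this subsection we assume the first two conditions of (3), and (4). Consider a sweep with $f_s=0$ for $s>t$. For fast $\lambda$ define
$$o_s(\lambda)=-\sum_{s\le s'\le t}\frac{y_\lambda^*f_{s'}}{p_{[s,s')}(\lambda)}.$$
This sequence satisfies the forced recurrence $o_{s+1}=(\lambda-z_s)(o_s+y_\lambda^*f_s)/\kappa$. By Lemma 3.2(i), $|o_s(\lambda)|\lesssim\max_{s'}\|f_{s'}\|$.

**Lemma 5.1** *Let the initial vector $v$ and all $f_s$ have norm at most $1$. Then every state computed in the sweep has norm at most $e^{4\Lambda a}$, and $c_s=O^*(e^{-a})$ for $0<s<t$. For fast $\lambda$,*
$$c_0(\lambda)=o_0(\lambda)-y_\lambda^*v+O^*(e^{-a}),$$
*and the $\lambda$-component of the final state is $o_t(\lambda)+O^*(e^{-a})$.*

**Proof.** Define the *deviation* of a state at time $s$, in a fast component $\lambda$, as that component minus $o_s(\lambda)$. Choose $K_1\lesssim1$ to exceed by $1$ the norm of the vector of initial deviations. We show, by induction in the order of computation, that all corrections have norm at most $K_1$ and all states have norm at most $e^{4\Lambda a}$.

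A call of $\mathrm{Advance}_l$ at time $s$ reaches no time beyond $s+3\Lambda^l$. Each state is therefore obtained from $v$ by a chain of at most $3t$ steps and $O(tL)$ corrections. By the induction hypothesis, the rounding error in each of these is $O^*(e^{-2B})$.

Along such a chain, Lemma 3.2 shows that the components outside $\Gamma$ are $O^*(1)$ and the known slow components are $O^*(e^{3a})$. By (4), every state $x$ computed so far satisfies

$$(Hx)_\lambda=y_\lambda^*x+O^*(1)\qquad(\lambda\in\Gamma). \tag{7}$$

Let $\lambda$ have level $l$, and put $M=e^{\Lambda^l\rho(\lambda)}$. Then $e^{a-1}\le M\le e^{\Lambda a+1}$. A step at time $s$ multiplies the deviation by $(\lambda-z_s)/\kappa$. By (4), a correction of any other level changes it by only $O^*(e^{-b})$.

Suppose that a call of $\mathrm{Advance}_l$ starts with deviation $\delta=O^*(1)$, and let $I=[s,s+2\Lambda^l)$. The deviation of $v^+$ is $p_I(\lambda)\delta+O^*(M^2e^{-b})$. Moreover,
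$$|p_I(\lambda)|\gtrsim M^2,\qquad p_I(\tilde\lambda)/p_I(\lambda)=1+O^*(e^{-b}).$$
Using (7) and $o_s(\lambda)=O^*(1)$, we obtain

$$c(\lambda)=-\delta+O^*(M^{-2}). \tag{8}$$

After the correction the deviation is $O^*(M^{-2})$. When the call returns it is $O^*(M^{-1})=O^*(e^{-a})$. Throughout the call it is $O^*(M^3)$.

The input of any call of $\mathrm{Advance}_l$ is either $v$, at time $0$, or the output of an earlier call of $\mathrm{Advance}_l$. In both cases it has been modified only by corrections of higher levels. Thus $\delta$ is the initial deviation plus $O^*(e^{-b})$ at time $0$, and $\delta=O^*(e^{-a})$ at later times.

For large $a_0$, (8) now bounds the next correction by $K_1$. Every step is taken inside a call of each level, so the next state has norm $O^*(e^{3\Lambda a})\le e^{4\Lambda a}$. This closes the induction. The remaining claims are (8) and the bound on the deviation at return. □

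Let $T$ be the linear map $Tv=v-Cc$, where $c(\lambda)=y_\lambda^*v$ for fast $\lambda$ and $c(\lambda)=0$ otherwise.

**Lemma 5.2** *For a run with $\|v\|,\|v'\|\lesssim1$ there is a vector $\bar v$ such that*

*(i) $v_s=p_s(A)\bar v+O^*(e^{-B})$ for $0\le s\le t$;*

*(ii) $y_\lambda^*\bar v=y_\lambda^*Tv+O^*\big(e^{-a-t\max\{\rho(\lambda),0\}}\big)$ for slow $\lambda$;*

*(iii) $p_t(\lambda)\,y_\lambda^*\bar v=y_\lambda^*v'+O^*(e^{-a})$ for fast $\lambda$.*

**Proof.** The estimates of Lemma 5.1 scale with the size of the data. The forcing of the second sweep is $O^*(e^{-a})$, and each later forcing is smaller by a factor of at most $e^{-a/2}$. In the sum of the sweeps, forcing and corrections cancel at times $0<s<t$, except for the corrections of the last sweep. Hence
$$v_{s+1}=(A-z_sI)v_s/\kappa+O^*(e^{-2B})\qquad(0\le s<t).$$

Define $\bar v$ by $y_\lambda^*\bar v=y_\lambda^*v_0$ for slow $\lambda$ and $y_\lambda^*\bar v=y_\lambda^*v_t/p_t(\lambda)$ for fast $\lambda$. Solve the displayed recurrence forward in the slow components and backward in the fast ones. By Lemma 3.2 its errors are amplified by $O^*(e^a)$ at most. This proves (i).

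In the first sweep $o_t(\lambda)=y_\lambda^*v'$ and $o_0(\lambda)=O^*(e^{-a})$. In the later sweeps $o_t=0$. Lemma 5.1 gives (iii). It also gives $v_0=Tv+Cc'$, where $c'=O^*(e^{-a})$ is supported on the fast eigenvalues.

For $\lambda\notin\Gamma$ we have $t\rho(\lambda)\le O(1)$, and (ii) follows. For slow $\lambda\in\Gamma$ we have $t\rho(\lambda)\le a+1$, while $y_\lambda^*Cc'=O^*(e^{-b})$ by (4). □

### 5.2 Each Stage Learns Enough for the Next

**Lemma 5.3** *Let $1\le j\le J$. If (3) holds after stage $j-1$, then with probability $1-O(n^{-3})$ the eigenvalues added in stage $j$ are known and (3) holds after that stage.*

**Proof.** Put $w=e^{dG}$. By (3) and Lemma 3.3(i), $w\le e^{4\Lambda b}$ at the nodes.

*The random events.* We may assume that $S_j$ embeds the span of the $x_\lambda$, and that of the $y_\lambda$, over $\Gamma\cup F\cup\{\lambda'\}$, for every $\lambda'\in\Sigma$. We may also assume that the Gaussian vectors have norm at most $e^{O(L)}$. By Lemma 5.2,

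$$y_\lambda^*\bar v_i=\theta_\lambda\tilde\chi_{i\lambda},\qquad\tilde\chi_{i\lambda}=\chi_{i\lambda}+O^*(e^{-a}). \tag{9}$$

For slow $\lambda$ we have $\theta_\lambda=1$ and $\chi_{i\lambda}=y_\lambda^*TS_j^*\zeta_i$. For fast $\lambda$ we have $\theta_\lambda=1/p_t(\lambda)$ and $\chi_{i\lambda}=\xi_{i\lambda}$. In both cases $|\theta_\lambda|\le1$. The error term also absorbs the rounding of the Gaussian vectors.

The vector $T^*y_\lambda$ differs from $y_\lambda$ by a combination of fast left eigenvectors. Hence, for $\alpha$ supported on the slow members of $F\cup\{\lambda'\}$,
$$\Big\|S_jT^*\sum\alpha_\lambda y_\lambda\Big\|\ge e^{-O(L)}\|\alpha\|.$$
This gives the lower bound on the covariances in Lemma 3.5, and the upper bound follows from (4). It also shows that $|y_\lambda^*\bar v_0|\ge e^{-O(L)}$ for all $\lambda\notin\Gamma$, with probability $1-O(n^{-3})$.

We assume this last bound, the conclusion of Lemma 3.5, and that $S_j'$ embeds the range of $[V,AV]$. We make the same assumptions for $A^*$. The errors in $Z$, $Z'$ and $Z_0$ are $O^*(e^{-B})$.

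*Converged points give known eigenvalues.* At a point $\tilde\lambda$ located in Step 2.2, minimize a generalized Rayleigh quotient approximately to obtain $c$ satisfying (5), with $5e^{-4b}$ on the right. Then $\|c\|\le1/\mu$, and $\tilde x=Vc$ satisfies
$$1/2\le\|\tilde x\|\le2,\qquad(A-\tilde\lambda I)\tilde x=O^*(e^{-2b}).$$
Apply the spectral projectors and use the separation of the eigenvalues. There is an eigenvalue $\lambda=\tilde\lambda+O^*(e^{-2b})$ with $\tilde x=\Pi_\lambda\tilde x+O^*(e^{-2b})$. For the later stages we take $x_\lambda=\Pi_\lambda\tilde x$. The runs for $A^*$ give an approximate left eigenvector $\tilde y$ in the same way, and $|\tilde y^*\tilde x|\gtrsim1$.

The required images of $\tilde x$ and $\tilde y$ are combinations of the records, with errors $O^*(e^{-B}/\mu)$. It remains to compute $\tilde y^*\tilde x$, so that $\tilde y$ can be normalized. Write $\tilde x=\sum_iq_i(A)\bar v_i$ and $\tilde y=\sum_{i'}\hat q_{i'}(A)^*\bar u_{i'}$, where the $\bar u_{i'}$ belong to the runs for $A^*$. Then
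$$\tilde y^*\tilde x=\sum_{i,i'}\bar u_{i'}^*\,(\hat q_{i'}q_i)(A)\,\bar v_i .$$
Each product $\hat q_{i'}q_i$ has degree less than $t$. By Lemma 3.2(iii), its coefficients in the basis $p_s$ are $O^*(\mu^{-2})$.

The initial vector of each run lies in the range of $S_j^*$. Thus $\bar u_{i'}=S_j^*\zeta'+O^*(e^{-B})$ for a known $\zeta'=O^*(1)$. The number $\bar u_{i'}^*p_s(A)\bar v_i$ can therefore be read from the records under $S_j$, with error $O^*(e^{a-B})$. The total error in $\tilde y^*\tilde x$ is $O^*(\mu^{-2}e^{a-B})\le e^{-2b}$. Hence $\lambda$ is known.

The vectors $\tilde x$ for different eigenvalues are linearly independent, being so close to distinct eigenvectors. They lie in the range of $V$, so at most $(m+1)d\le(r+1)N$ eigenvalues are added.

*Unstable eigenvalues are found.* Let $\lambda\in F$ be unknown at the start of the stage, with $w(\lambda)\ge e^{3b}$. Apply Lemma 3.5 to the target that equals $w(\lambda)$ at $\lambda$ and $0$ elsewhere, and divide by $w(\lambda)$. We obtain polynomials with $|q_i|\lesssim w/w(\lambda)$.

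By (9) and Lemma 3.3(i), the vector $Vc=\sum_iq_i(A)\bar v_i$ has component $1$ at $\lambda$, component $0$ on the rest of $F$, and components $O^*(e^{-3b})$ outside $F$. Also $\|c\|\lesssim e^{4\Lambda b}$, by Lemma 3.2(iii). After scaling, $c$ satisfies (5) at $z=\lambda$. The same holds for $A^*$. Thus $\lambda$ is converged, and Step 2.2 adds it.

*Unknown eigenvalues are unresolved.* Suppose that $\lambda\notin\Gamma$ and that (6) fails at $\lambda$. Then some $c$ with $\|c\|\le1/\mu$ satisfies
$$\bar v_0-(A-\lambda I)Vc=O^*(e^{-a}).$$
Multiplying by $y_\lambda^*$ contradicts $|y_\lambda^*\bar v_0|\ge e^{-O(L)}$. The first two conditions of (3) now follow from Step 2.3.

*Unresolved points have small $G$.* Let $w(z)\ge e^{2a}$ and $\operatorname{dist}(z,F)\ge\eta$. Take $P$ from Lemma 3.3(iv) with $P(z)=1$, and put
$$q_0(\zeta)=\frac{1-P(\zeta)}{\zeta-z}.$$
Then $|q_0|\lesssim w$; within $\eta$ of $z$ this follows from the maximum principle. By Lemma 3.5 there are $q_1,\dots,q_m$ with $|q_i|\lesssim w/w(z)$ and
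$$\sum_{i\ge1}q_i(\lambda)\tilde\chi_{i\lambda}=\frac{P(\lambda)\tilde\chi_{0\lambda}}{\lambda-z}\qquad(\lambda\in F).$$
Put $Vc=\sum_{i\ge0}q_i(A)\bar v_i$. The residual $\bar v_0-(A-zI)Vc$ has no components in $F$, and its other components are $O^*(e^{-2a})$. Again $\|c\|\lesssim e^{4\Lambda b}$. Hence (6) fails at $z$.

Now let $z$ belong to the new set $E$. Either $w(z)<e^{2a}$, or $z$ is within $\eta$ of some $\lambda\in F$. In the second case $\lambda$ is still unknown, by Step 2.3. Then $w(\lambda)<e^{3b}$, and $w(z)\le e^{3b+1}$ by Lemma 3.3(i). In both cases $tG(z)=2\log w(z)\le7b$. □

Observe that the accuracy $e^{-b}$ of the new data equals that of the old data. The refinement in §4.2 is what prevents a loss of digits from one stage to the next.

### 5.3 Proof of Theorem 2.1

By Lemma 5.3, (3) holds for $j=J$ with probability $1-O(n^{-2})$. We may assume that (4) holds in the final stage. With fast and slow now referring to that stage, put
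$$g_0=\sum_{\lambda\text{ slow}}\Pi_\lambda g,\qquad W=\big[\,p_s(A)g_0\ \ (s<k),\quad\Pi_\lambda g\ \ (\lambda\text{ fast})\,\big].$$
Since $2k\le N/a$, we have $|p_s(\lambda)|\lesssim1$ for slow $\lambda$ and $s\le2k$. Thus $\|W\|\lesssim1$.

*(i)* Let $x=q(A)g$ with $\deg q<k$ and $\|x\|=1$. Regularity gives $|q|\le\varepsilon^{-2}$ on $\Sigma$. At the nodes $NG\le8b$. Apply Lemma 3.3(ii) to $q^b$, whose degree is less than $N$, and take $b$-th roots. This gives $|q|\le e^9\varepsilon^{-2}$ at the nodes. By Lemma 3.2(iii), the identity
$$x=q(A)g_0+\sum_{\lambda\text{ fast}}q(\lambda)\Pi_\lambda g$$
expresses $x$ as $Wc$ with $\|c\|\lesssim1$.

*(ii)* By Lemma 5.2, a run with inputs $(0,v')$ ends at

$$v_t=\sum_{\lambda\text{ fast}}\Pi_\lambda v'+O^*(e^{-a}). \tag{10}$$

Hence $g-g_1=g_0+O^*(e^{-a})$. Since $Tg_0=g_0$, the last run of Algorithm 4.1 satisfies

$$v_s=p_s(A)g_0+O^*(e^{-a})\qquad(s\le2k). \tag{11}$$

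For the fast components we have used $|p_s(\lambda)/p_t(\lambda)|\lesssim1$. The records of this run and the data of the known eigenvalues give $SW$ and $SAW$ for $S=S_{J+1}'$, with errors $O^*(e^{-a})$. This sketch is independent of $W$, so it embeds the range of $[g,W,AW]$ with the required probability.

*(iii)* Let $\|c\|\le1$. To obtain the part of $Wc$ in the first $k$ columns, repeat the last run and accumulate the required combination. Estimate (11) holds for every execution, whatever its rounding errors. To obtain the remaining part, use (10) with $v'=C\big(c_\lambda\,y_\lambda^*g\big)_{\lambda\text{ fast}}$. The errors are $O^*(e^{-a})$.

*(iv)* Here $g_0$ and the vectors $\Pi_\lambda g$ are real. By rational Gram–Schmidt, choose a basis of the real polynomials of degree less than $k$ whose coefficient vectors in the basis $p_s$ are orthogonal over $\mathbb R$, with norms in $[1/2,1]$. Use these polynomials in the first $k$ columns of $W$. Properties (i)–(iii) persist.

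For two such polynomials $q,\hat q$ and for $i=0,1$,
$$(q(A)g_0)^TA^i\,\hat q(A)g_0=g^T(z^iq\hat q)(A)\,g_0 .$$
The polynomial $z^iq\hat q$ has degree less than $2k$, and its coefficients are $O^*(1)$ by Lemma 3.2(iii). Hence these numbers, and also $g^Tq(A)g_0$, follow from (11) and the recorded values $g^*v_s$. The other nonzero entries of $W^TW$, $W^TAW$ and $W^Tg$ are $(g^*x_\lambda)(y_\lambda^*g)$ and $\lambda$ times this number. All errors are $O^*(e^{-a})$.

Choose $R=e^{O(L^5)}$ to exceed $100/\varepsilon$ and the bounds in (i). Then choose $a_0$ so large that all the errors above are less than $R^{-10}$. The total failure probability is $O(n^{-2})\le1/n$.

It remains to count the costs. A learning stage makes $O(rN/t)$ runs, each with $O(1)$ sweeps of at most $t^{1+\gamma}$ products. Since $N=O(kL^5)$, the total is
$$O(N^{1+\gamma}L^2)=k^{1+\gamma}L^{O(1)}.$$
Each product is accompanied by $nL^{O(1)}$ operations on long vectors. The runs are made one at a time, and each needs $O(L)$ vectors. The records and corrections consist of $kL^{O(1)}$ short vectors of length $kL^{O(1)}$. Everything else is linear algebra on these data or a search in fixed dimension. □

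## 6 The Trust-Region Subproblem and Linear Systems

Trust-region subproblems with explicit data can be solved to a prescribed accuracy in time polynomial in the size of the data and the number of accurate digits [25]. We use this for the small problems below.

**Proof of Theorem 2.2.** (i) Let $M_0$, $M_1$ and $f$ be the computed approximations of $W^TW$, $W^TAW$ and $W^Tg$. Solve, to within $\varepsilon/2$,
$$\min\ \tfrac12c^TM_1c+f^Tc\quad\text{subject to}\quad c^T(M_0+R^{-6}I)c\le\Delta^2+2R^{-4}.$$
The minimizer over $\mathcal K_k$ has a real coefficient vector of norm at most $R$, and this vector is feasible.

Every feasible $c$ has $\|c\|^2\le2R^6$. Consequently its objective value differs from $\psi(Wc)$ by at most $2R^{-4}$, and $\|Wc\|\le\Delta+2R^{-2}$. Compute $Wc$, take the real part, and scale it into the ball if necessary. These operations change $\psi$ by at most $10R^{-2}$. The total error is less than $\varepsilon$.

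(ii) The GMRES iterate has norm at most $2/\varepsilon$, so it has a coefficient vector of norm at most $R^2$. Minimize the computed value of $\|Sg+SAWc\|$ over $\|c\|\le R^2$, to within $\varepsilon/4$, and compute $Wc$. The sketch costs a factor $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$. The remaining errors total less than $\varepsilon$. □

Regularity excludes the hard case of (1), in which $g$ is orthogonal to the lowest eigenspace. A perturbation removes this restriction. Carmon and Duchi [4] perturb $g$ to make the Lanczos method converge globally, and a diagonal perturbation is used in [13] to separate eigenvalues.

**Corollary 6.1** *Let $A$ be real symmetric and $g$ real, with $\|A\|,\|g\|\le1/2$, and let $0<\Delta\le1$ and $0<\delta\le1/2$. Add to the diagonal entries of $A$ independent numbers uniform on $[-\delta,\delta]$, and add to $g$ a uniformly random vector of norm $\delta$. With probability $1-O(1/n)$ we can compute a feasible $x$ such that $\psi(x)$ exceeds by at most $O(\delta)$ the value given by $k$ exact Lanczos steps on the perturbed problem. The costs are those of Theorem 2.1 with $L=O(\log(n/\delta))$.*

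**Proof.** Minami's estimate [14, 7] states that a fixed interval $I$ contains at least two eigenvalues of the perturbed matrix with probability $O((n|I|/\delta)^2)$. Cover $[-1,1]$ by $O(1/\varepsilon)$ overlapping intervals of length $2\varepsilon$. A gap below $\varepsilon$ then has probability $O(n^2\varepsilon/\delta^2)$.

The perturbed $g$ has some eigencomponent below $\varepsilon$ with probability $O(n^{3/2}\varepsilon/\delta)$. Take $\varepsilon=\delta^2/n^3$ and apply Theorem 2.2(i). The perturbation changes $\psi$ by at most $2\delta$ on the ball. □

**Remark:** For nonsymmetric matrices, sparse random perturbations that control the eigenvalue gaps and the eigenvector condition number are studied by Shah, Srivastava and Zeng [24]. We have not used their result.

## 7 Conclusions

We have shown that, for regular data, the convergence of unrestarted Krylov methods does not require a stored basis. With polylogarithmic precision and $k^{1+\gamma}L^{O(1)}$ products, the storage that grows with $n$ can be reduced from $nk$ numbers to $nL^{O(1)}$ bits. This holds for the whole Krylov space and for nonsymmetric matrices. For the trust-region subproblem it gives a rigorous asymptotic form of the goal pursued in [21], and a perturbation extends it to the hard case.

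Several restrictions remain. The products must be accurate to $O(L^5)$ bits. The learning stages need the adjoint, which GMRES does not. The small problems are solved by general methods of real algebraic geometry, so the savings appear only when $n$ is large compared with a power of $kL$. Further work should determine whether the adjoint and the factor $k^\gamma$ can be removed, and whether a simplified form of the safeguard in §4.1 is useful in practice.
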